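# Spectral Synchronization Is Entrywise Optimal on Semirandom Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In group synchronization, each vertex of a graph holds an unknown sign, phase, orthogonal matrix or permutation, and each edge reports a noisy ratio of its endpoints. Spectral methods are known to estimate every vertex accurately when the graph is complete or uniformly random. For general graphs, the known spectral guarantees control only the average error.

We prove sharp entrywise guarantees under Gaussian noise of variance $\sigma^2$. They hold on every graph whose algebraic connectivity is $\omega(\log n)$ and $\Omega(\sigma^2\log n)$, with no assumption on how the degrees vary. On these graphs, the bottom eigenvectors of the *unnormalized* connection Laplacian attain the minimax entrywise error up to an additive term that is of lower order on expanders. For finite groups they achieve exact recovery down to the information-theoretic threshold. In particular, the optimal constants for an Erdős–Rényi graph survive when an adversary adds arbitrary edges. In contrast, added edges can break both the adjacency method and the *normalized* Laplacian method at noise levels far below the threshold.

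## 1 Introduction

Synchronization asks for group elements $g_1,\dots,g_n$ given noisy measurements of $g_ag_b^{-1}$ on the edges of a graph $G$. With signs it is a clustering problem, with rotations it is camera orientation, and with permutations it is multi-way matching [PKS13]. The standard approach, due to Singer [Sin11], arranges the measurements in a matrix and rounds its extreme eigenvectors.

We are interested in the error at the *worst* vertex, which for a finite group decides whether recovery is exact. This error is well understood on the complete graph [ZB18, AFWZ20, Lin22], and there are sharp analyses for Erdős–Rényi graphs [Zha24, NZ23]. These proofs need nearly equal degrees, and they need the norm of the noise to be small compared with the spectral gap. Both requirements can fail as soon as some vertices are measured much more often than others.

A *semirandom* model [FK01] isolates this difficulty. Nature draws an Erdős–Rényi graph, an adversary adds edges, and then every edge is measured. The extra edges only add information. However, one added clique can make the norm of the noise polynomially larger than the spectral gap. We study the following algorithm, which does not reweight the graph and does not know the noise level. Its notation is defined in Section 2.

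> **Algorithm 1 (Laplacian synchronization).**
> 1. Form $H=D-Y$ from the degree matrix $D$ and the measurement matrix $Y$.
> 2. Let $U$ hold eigenvectors for the $k$ smallest eigenvalues of $H$, scaled so that $U^*U=nI$. Let $U_1,\dots,U_n$ be its $k\times k$ blocks.
> 3. For the full orthogonal or unitary group, let $\hat g_b$ be the polar factor of $U_b$.
> 4. For a finite group $\mathcal G$, choose $a$ minimizing $\sum_b\operatorname{dist}(U_bU_a^*,\mathcal G)^2$, and let $\hat g_b$ be the element of $\mathcal G$ nearest to $U_bU_a^*$.

**Question 1.** *Can a spectral method attain the optimal entrywise error and the exact recovery threshold when the measurement graph is irregular or semirandom?*

**Main contributions.** The answer is yes, and it depends on the matrix used.

- On every sufficiently connected graph, the eigenvectors in Algorithm 1 agree at each vertex, to first order, with an oracle that knows the labels of all other vertices.
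- We determine the minimax entrywise error and the exact recovery threshold on these graphs in terms of the degree sequence, and we show that Algorithm 1 attains both. In the semirandom model it is optimal including the constants.
- Adding a star makes the adjacency method misclassify a constant fraction of the vertices. Adding a star and a clique defeats exact recovery for the normalized Laplacian.

**Outline.** Section 2 gives the models and theorems. Section 3 sketches the analysis, and Section 4 discusses related work. Appendices A.1–A.4 develop the tools, and Appendices A.5 and A.6 prove the theorems.

## 2 Models and main results

**Matrices related to graphs.** Graphs are simple and connected, with vertex set $[n]$. We write $d_a$ for the degrees, $D$ and $A$ for the degree and adjacency matrices, and $L=D-A$. The *algebraic connectivity* $\lambda$ is the second smallest eigenvalue of $L$. An $n\times n$ matrix $M$ acts on block matrices as $M\otimes I_k$. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

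Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=1$ or $2$ respectively. Fix $k\ge1$, and let $\mathbb U$ be the group of $k\times k$ matrices over $\mathbb F$ with $Q^*Q=I$. The group $\mathcal G$ is either $\mathbb U$ or a fixed nontrivial finite subgroup. Taking $k=1$ gives signs and phases.

**Definition 2.1 (Entrywise error).** Let $\operatorname{err}(\hat g,g)=\min_{Q\in\mathcal G}\max_a|\hat g_a-g_aQ|$. *Exact recovery* means $\operatorname{err}(\hat g,g)=0$.

### 2.1 Arbitrary measurement graphs

**Model 1 (Synchronization on $G$).** The elements $g_1,\dots,g_n\in\mathcal G$ are unknown. For each edge $ab$ with $a<b$ we observe
$$Y_{ab}=g_ag_b^*+\sigma W_{ab},$$
where all entries of the $W_{ab}$ are independent standard Gaussians over $\mathbb F$, with $\mathbb E|w|^2=1$. We extend $Y$ and $W$ to Hermitian block matrices that vanish off the edges.

An oracle that knows every label except $g_a$ has the sufficient statistic
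$$\bar g_a=\frac1{d_a}\sum_{b\sim a}Y_{ab}\,g_b .$$
Our first theorem compares the eigenvectors with this statistic. The natural scale of the error is
$$\rho=\sigma\sqrt{\frac{\log n}{\lambda}} .$$

**Theorem 1.** *For every $k$ and $B>0$ there are $c,C>0$ such that the following holds in Model 1. Let $\tau\ge1$, and suppose that*
$$\rho\le B\qquad\text{and}\qquad \xi:=\frac1{\sqrt{\log n}}+\tau\sqrt{\frac{\log n}{\lambda}}\le c .$$
*Then, with probability at least $1-e^{-\tau^2}-1/n$, some $Q\in\mathbb U$ satisfies*
$$\max_a|U_a-\bar g_aQ|\le C\rho\,\xi\qquad\text{and}\qquad\max_a|U_a-g_aQ|\le C\rho .$$

The graph enters only through $\lambda$, which cannot decrease when edges are added. The constant $B$ need not be small, which is what lets us reach sharp thresholds. To state them, define the *critical radius* $r_*>0$ by
$$\sum_{a=1}^n\exp\Big(-\frac{\beta d_ar_*^2}{2\sigma^2}\Big)=1 .$$

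**Theorem 2.** *Consider Model 1 as $n\to\infty$, with $\lambda=\omega(\log n)$ and $\rho=O(1)$. Fix $\gamma>0$.*

*(a) Suppose that $\mathcal G=\mathbb U$ is infinite and $\rho\to0$. Algorithm 1 has error at most $r_*+\gamma\rho$ with probability $1-o(1)$. For every estimator, there is a $g$ on which the error exceeds $r_*-\gamma\rho$ with probability $1-o(1)$.*

*(b) Suppose that $\mathcal G$ is finite, and let $\Delta=\min_{h\in\mathcal G\setminus\{I\}}|h-I|$. If $r_*\le\Delta/2-\gamma$, Algorithm 1 achieves exact recovery with probability $1-o(1)$. If $r_*\ge\Delta/2+\gamma$, every estimator fails on some $g$ with probability $1-o(1)$.*

For a $d$-regular graph, $r_*=\sigma\sqrt{2\log n/(\beta d)}$. Thus every family of $d$-regular expanders with $d=\omega(\log n)$ has the same threshold, however small its constant spectral gap.

### 2.2 Semirandom measurement graphs

**Model 2 (Semirandom synchronization).** Nature draws an Erdős–Rényi graph with edge probability $p$. An adversary who sees this graph and $g$ adds any set of edges. Measurements are then drawn on the resulting graph as in Model 1.

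If $np=\omega(\log n)$, then with probability $1-o(1)$ the algebraic connectivity and all degrees of the random graph are $(1+o(1))np$. This follows from the scalar and matrix Chernoff bounds [Tro12]. Adding edges cannot increase $\rho$ or $r_*$, and the adversary may also add nothing. Theorem 2 therefore gives the following.

**Corollary 2.2.** *Consider Model 2 with $np=\omega(\log n)$ and $\sigma^2\log n=O(np)$.*

*(a) If $\mathcal G=\mathbb U$ is infinite and $\sigma^2\log n=o(np)$, then against every adversary Algorithm 1 has error at most $(1+o(1))\,\sigma\sqrt{2\log n/(\beta np)}$ with probability $1-o(1)$. No estimator can guarantee a smaller constant.*

*(b) If $\mathcal G$ is finite, the sharp threshold for exact recovery against every adversary is $\sigma^2=\beta\Delta^2np/(8\log n)$, and Algorithm 1 attains it. For signs and for permutation matrices, the threshold is $np/(2\log n)$.*

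Part (a) also holds if the adversary secretly lowers the noise variance on any edges, even to zero. We prove this in Appendix A.5.

### 2.3 Inconsistency of the adjacency and normalized methods

For signs, the two usual alternatives round the top eigenvector of $Y$ or of $D^{-1/2}YD^{-1/2}$. The latter has the same signs as the top eigenvector of $D^{-1}Y$.

**Theorem 3.** *Consider Model 2 over $\mathbb R$ with $\mathcal G=\{\pm1\}$, $np=\log^2n$ and fixed $\sigma>0$. Let $q=\Pr[N(0,1)>1/\sigma]$. Each of the following holds with probability $1-o(1)$.*

*(a) An adversary adding fewer than $n$ edges makes the adjacency method misclassify $(q-o(1))n$ vertices.*

*(b) An adversary makes the normalized method misclassify at least $(q-o(1))\sqrt n$ vertices.*

By Corollary 2.2, Algorithm 1 recovers every sign on these instances.

### 2.4 Open problems

Our proofs assume Gaussian noise and fixed $k$. It would be useful to treat sign flips, uniform outliers and growing $k$. When $\lambda$ is a large constant multiple of $\log n$, Theorem 1 gives error $O(\rho)$ with constant probability, but we do not obtain sharp constants. Finally, we do not treat an adversary who chooses edges after seeing the noise.

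## 3 Analysis sketch

After a change of basis we may assume that every $g_a=I$, so that $H=L-\sigma W$. In expectation, an added edge contributes a positive semidefinite term that annihilates the signal. It therefore preserves the bottom eigenspace and does not shrink the gap. But it also brings its own noise, and $\sigma\|W\|$ may far exceed $\lambda$. We must show that each edge pays for that noise.

**The bias is almost a constant shift.** Noise that crosses an edge and returns along it has nonzero mean. At vertex $a$ it acts like a diagonal term $k\sigma^2\omega_a$, where $\omega_a=\sum_{b\sim a}1/d_b$. This term can be very large at a hub. However, on every graph,
$$\omega=\mathbf 1-L(D^{-1}\mathbf 1).$$
The constant part only shifts the eigenvalues. The other part is absorbed by replacing the signal $\mathbf 1$ with the nearby vector $\psi=\mathbf 1-k\sigma^2D^{-1}\mathbf 1$.

**A Green function bound with no maximum degree.** We write the eigenvector equation as a fixed-point equation involving an inverse of a Laplacian. After we remove a diagonal term and center each row at its median, the $j$th largest entry of the row is $O(1/(\lambda j))$. In a simple graph, the $j$th vertex has fewer than $j$ edges to earlier vertices. These two facts bound the total noise collected by a row, however many edges there are.

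**Entrywise control.** We track the root mean square of the error over each neighborhood. While these averages are small, they are Lipschitz functions of the noise with a very small constant, so they concentrate. Gaussian integration by parts bounds their typical size. We raise the noise continuously from zero and conclude that they stay small.

**Failure of normalization.** For the normalized Laplacian, the eigenvalue multiplies $D$ instead of $I$. The shift that suits ordinary vertices is then far too large on a clique, and the eigenvector nearly vanishes there. A vertex whose neighbors lie in the clique loses the use of those measurements.

## 4 Related work

**Spectral synchronization.** On the complete graph, entrywise bounds are due to Zhong and Boumal [ZB18] for phases and to Ling [Lin22] for orthogonal matrices and permutations. Abbe, Fan, Wang and Zhong [AFWZ20] reach the sharp threshold for signs. We follow their strategy of comparing an eigenvector with a linear statistic, but we do not use their leave-one-out argument. On Erdős–Rényi graphs, Zhang [Zha24] obtains the exact minimax mean-square risk, and Nguyen and Zhang [NZ23] obtain the optimal error exponent for permutations. The latter also identify the need for an accurate anchor when rounding.

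**General measurement graphs.** The spectral guarantees we know for general graphs concern average error [BSS13, DRL22]. Cramér–Rao bounds appear in [BSAB14]. Exact recovery by maximum likelihood or semidefinite programming under discrete noise is studied in [ABBS14, CSG16]. There the necessary and sufficient conditions differ by factors depending on the graph. To our knowledge, sharp entrywise guarantees for a spectral method on such graphs were open.

**Semirandom adversaries.** Bhaskara et al. [BJK+24] separate the unnormalized and normalized Laplacians for semirandom graph bisection. We use their observation that consistent edges annihilate the planted vector. In their setting this holds exactly, whereas here it holds only in expectation. Reweighting is used against added observations in matrix completion [CG18] and ranking [YCOM24, LMS26]. Yang and Ma [YM26] give entrywise ranking guarantees that depend on the graph only through its algebraic connectivity.

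**Techniques.** Combining integration by parts with a continuity argument is standard in proofs of local laws for random matrices [EY17]. The truncation in Lemma A.6 is a discrete form of a classical estimate for elliptic Green functions [GW82].

## A Deferred proofs

**Notation in the proofs.** Conjugation by $\operatorname{diag}(g_a)$ preserves the law of $W$. For the upper bounds we may therefore assume $g_a=I$. With $J=\mathbf 1\otimes I_k$, we then have
$$H=L-\sigma W,\qquad \bar g=J+\sigma D^{-1}WJ.$$
Put
$$\ell=\log n,\quad \varepsilon=\frac{\sigma}{\sqrt\lambda}=\frac{\rho}{\sqrt\ell},\quad t=\frac{\ell}{\lambda},\quad \nu=\frac{\sqrt\ell}{\lambda},\quad s=k\sigma^2,\quad \omega_a=\sum_{b\sim a}\frac1{d_b}.$$

Through Appendix A.4 we assume $\rho\le B$ and $\ell^{-1/2}+\tau\sqrt t\le\xi\le c$, with $c$ sufficiently small. In particular $n$ is large. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $k$ and $B$. "With high probability" means with probability $1-O(n^{-10})$. We will use
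$$\sigma^2=\rho^2/t,\qquad \tau\sigma\le\rho\xi/t,\qquad \varepsilon\le\rho\xi,\qquad \max(t,1/\ell)\le\xi^2,\qquad \nu\le\xi/\sqrt\lambda. \tag{A.1}$$
Testing $L$ on $e_a-\mathbf 1/n$ gives $\lambda\le nd_a/(n-1)$. Hence
$$\lambda\le n,\qquad d_a\ge\lambda/2,\qquad (1+\omega_a)/d_a\le4/\lambda. \tag{A.2}$$
We write $L^+$ for the pseudoinverse and $L^{+/2}$ for its square root.

### A.1 Concentration inequalities

**Lemma A.1 (see [BLM13]).** *Let $f$ be a $\Lambda$-Lipschitz function of a standard real Gaussian vector $\zeta$. Then $\Pr[f\ge\mathbb Ef+x]\le e^{-x^2/(2\Lambda^2)}$ for $x\ge0$. Also $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and $\mathbb E[\zeta_jf]=\mathbb E[\partial_jf]$.*

**Lemma A.2 ([BvH16]).** *An $n\times n$ matrix with independent $N(0,b_{ij}^2)$ entries has expected norm at most a universal constant times*
$$\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\sqrt\ell\,\max_{ij}|b_{ij}|.$$

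**Lemma A.3 ([Tro12]).** *The following hold with high probability for $n\times n$ matrices.*

*(a) For fixed $B_j$ and independent standard Gaussians $\zeta_j$,*
$$\Big\|\sum\zeta_jB_j\Big\|^2\lesssim\ell\max\Big(\Big\|\sum B_jB_j^\top\Big\|,\Big\|\sum B_j^\top B_j\Big\|\Big).$$

*(b) For independent $Z_j\succeq0$ with $\|Z_j\|\le b$, we have $\|\sum Z_j\|\lesssim\|\sum\mathbb EZ_j\|+b\ell$.*

### A.2 Concentration of the noise and location of the eigenvalues

We first measure the noise relative to $D$ and to $L$.

**Lemma A.4.** *We have $\sigma\|D^{-1/2}WD^{-1/2}\|\lesssim\varepsilon$, both in expectation and with high probability. With high probability, $\sigma\|L^{+/2}WL^{+/2}\|\lesssim\rho\xi$.*

*Proof.* Split $W$ into its two triangular parts, and split these by position within a block and into real and imaginary parts. It then suffices to treat a real $n\times n$ matrix $N$ with independent standard Gaussian entries on an orientation of the edges. Its transpose is of the same type.

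By Lemma A.2 and (A.2),
$$\mathbb E\|D^{-1/2}ND^{-1/2}\|\lesssim\lambda^{-1/2}+\sqrt\ell/\lambda\lesssim\lambda^{-1/2}.$$
This norm is $(2/\lambda)$-Lipschitz in $N$, so the first claim follows.

For the second claim, write $L^{+/2}=D^{-1}L^{1/2}+T$, where $T=D^{-1}AL^{+/2}$. Since $\|D^{-1/2}L^{1/2}\|\le\sqrt2$, it remains to bound $\|T^\top NT\|$ and $\|D^{-1/2}NT\|$. The rows $T_b$ of $T$ satisfy
$$|T_b|^2\le\frac1{\lambda d_b},\qquad\Big\|\sum_b\omega_bT_b^\top T_b\Big\|\lesssim\frac1\lambda. \tag{A.3}$$
The first inequality is immediate. For the second, take a unit vector $y$ and write $Ty=x-r$, with $x=L^{+/2}y$ and $r=D^{-1}L^{1/2}y$. Then $\sum_b\omega_br_b^2\lesssim r^\top Dr/\lambda\lesssim1/\lambda$, and
$$\sum_b\omega_bx_b^2=\sum_a\frac1{d_a}\sum_{b\sim a}x_b^2\lesssim|x|^2+\frac{x^\top Lx}{\lambda}\lesssim\frac1\lambda .$$

By (A.3) and Lemma A.3(a), $\|T^\top NT\|\lesssim\sqrt\ell/\lambda$.

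The rows $y_a$ of $D^{-1/2}NT$ are independent Gaussian vectors. By (A.3), they satisfy $\mathbb E|y_a|^2\lesssim\lambda^{-2}$ and $\|\sum\mathbb Ey_a^\top y_a\|\lesssim1/\lambda$. With high probability, all $|y_a|^2\lesssim\ell/\lambda^2$. Truncating at this level and applying Lemma A.3(b) gives $\|D^{-1/2}NT\|^2\lesssim1/\lambda+t^2$.

Altogether, $\sigma\|L^{+/2}WL^{+/2}\|\lesssim\varepsilon+\sigma t\lesssim\rho\xi$. ∎

**Lemma A.5.** *There is a constant $C_1$ such that, with probability $1-e^{-\tau^2}-O(n^{-10})$, the $k$ smallest eigenvalues of $H$ lie within $z_0:=C_1\rho\xi/t$ of $-s$, and all others exceed $-s+z_0$.*

*Proof.* Let $E_0=\sigma J^*WJ/n$ and $E_1=\sigma L^{+/2}WJ/\sqrt n$. The entries of $E_0$ are Gaussian with variance $O(\sigma^2)$. Thus $\|E_0\|\lesssim\tau\sigma$ with probability at least $1-e^{-\tau^2}$.

For a unit vector $v\in\mathbb F^k$, direct calculation gives
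$$\mathbb E|E_1v|^2=\frac{\sigma^2}{n}\big(k\operatorname{tr}(DL^+)+(2-\beta)\operatorname{tr}(AL^+)\big).$$
Here $\operatorname{tr}(DL^+)-\operatorname{tr}(AL^+)=n-1$. Put $p_a=Ae_a/d_a$. Then $L^+e_a=(e_a-\mathbf 1/n)/d_a+L^+p_a$, so
$$\operatorname{tr}(AL^+)=-1+\sum_ad_a\,p_a^\top L^+p_a\in[-1,n/\lambda].$$
Hence $\mathbb E|E_1v|^2=s(1+O(1/\lambda))$. The function $|E_1v|$ is $O(\varepsilon)$-Lipschitz, so it equals $\sqrt s+O(\sigma\sqrt t)$ with high probability. Polarization over finitely many $v$ gives $E_1^*E_1=sI+O(\sigma^2\xi)$.

Write a vector as $Jv/\sqrt n+L^{+/2}w$ with $J^*w=0$. In the coordinates $(v,w)$, the quadratic form of $H-\mu$ has matrix
$$\begin{pmatrix}-\mu-E_0&-E_1^*\\-E_1&I-\sigma L^{+/2}WL^{+/2}-\mu L^+\end{pmatrix}.$$
Take $\mu=-s\pm z_0$, and take $c$ small enough that $C_1\le\ell$. By Lemma A.4, the lower right block is $I+O(\xi)$, so it is positive definite. Its Schur complement is
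$$\mp z_0I+O(\tau\sigma+\sigma^2\xi)=\mp z_0I+O(\rho\xi/t),$$
with constants independent of $C_1$. For large $C_1$, this is positive definite at the lower endpoint and negative definite at the upper endpoint. Sylvester's law of inertia finishes the proof. ∎

### A.3 The Green function

Let $\psi_a=1-s/d_a$ and $\Psi=\operatorname{diag}(\psi)$. Then $\psi_a=1-O(\varepsilon^2)\in[1/2,1]$ and $L\psi=s(\omega-\mathbf 1)$. Let $L'$ be the Laplacian with edge weights $w_{ab}=\psi_a\psi_b\in[1/4,1]$, and let $d'_a$ be its weighted degrees. Its spectral gap is at least $\lambda/4$.

Let $\pi_a$ be the probability vector with entries $w_{ab}/d'_a$ on the neighbors of $a$. Let $h_a$ be $L'^+\pi_a$ minus the lower median of its entries. Define a diagonal matrix $S$ and matrices $P,\Gamma$ by
$$S_{aa}=\psi_a^2/d_a',\qquad P_{ab}=\psi_a\,h_a(b)\,\psi_b,\qquad\Gamma=S+P .$$
These are deterministic and continuous in $\sigma$. Note that $d_aS_{aa}=1+O(\varepsilon^2)$.

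**Lemma A.6.** *For all $a$ and $b$,*
$$\sum_j(1+\omega_j)|\Gamma_{aj}|\lesssim t,\qquad|d_b\Gamma_{ab}-\mathbf 1_{a=b}|\lesssim\xi^2,\qquad\sum_jd_jP_{aj}^2\lesssim\nu^2 .$$

*Proof.* Write $h=h_a$ and $\pi=\pi_a$. Then $L'h=\pi-\mathbf 1/n$ and $\max_b\pi_b\le8/\lambda$.

For $x>0$, let $v=\min(h_+,x)$. This vector vanishes on at least half the vertices, and it is a nondecreasing $1$-Lipschitz function of $h$. Therefore
$$\tfrac\lambda8|v|^2\le v^\top L'v\le v^\top L'h\le x .$$
The same argument applies to $-h$. So at most $16/(\lambda x)$ entries have $|h_b|\ge x$, and the $j$th largest $|h_b|$ is at most $16/(\lambda j)$. In particular, $\|h\|_1\lesssim t$.

For the second claim, use
$$d'_bh_b=\sum_{j\sim b}w_{bj}h_j+\pi_b-1/n=O(t),$$
together with $t+\varepsilon^2\lesssim\xi^2$.

For the first claim, put $f_b=|h_b|$. We have $(L'f)_b\le|(L'h)_b|$, and the entries of $L'f$ sum to zero. Hence $\|L'f\|_1\le4$, and
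$$\sum_j\omega_jf_j=\sum_b\frac1{d_b}\sum_{j\sim b}f_j\le4\sum_b\frac{d'_bf_b-(L'f)_b}{d_b}\lesssim t+\frac1\lambda .$$
The diagonal part $S$ contributes $O(1/\lambda)$ by (A.2).

For the third claim, order the vertices by decreasing $|h_b|$. The $j$th vertex has fewer than $j$ earlier neighbors, so
$$\sum_bd_bh_b^2\le\sum_{\text{edges }bb'}\Big(3\min(h_b^2,h_{b'}^2)+2(h_b-h_{b'})^2\Big)\lesssim\sum_{j=1}^n\frac{j}{(\lambda j)^2}+\pi^\top L'^+\pi\lesssim\frac{\ell}{\lambda^2}.\qquad∎$$

For real $z$ with $|z|\le z_0$, define a diagonal matrix $\Theta$ and a block matrix $V$ by
$$\Theta_a=\frac{s(\omega_a-1)}{\psi_a}+s-z,\qquad V=\sigma W-\Theta .$$
By (A.1),
$$|\Theta_a-s\omega_a|\lesssim s\varepsilon^2(1+\omega_a)+|z|\lesssim\frac{\rho\xi}{t}(1+\omega_a). \tag{A.4}$$

**Lemma A.7.** *If $Hu=(z-s)u$, then $(I-\Gamma V)u=\psi\otimes v$ for some $v\in\mathbb F^k$.*

*Proof.* We have $\Psi L\Psi=L'+\operatorname{diag}(\psi_a(L\psi)_a)$. So the eigenvector equation becomes $L'\Psi^{-1}u=\Psi Vu$.

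Row $a$ of $\Gamma'=\Psi^{-1}\Gamma\Psi^{-1}$ is $(e_a/d'_a+h_a)^\top$. This gives $\Gamma'L'=I-\mathbf 1\mathbf 1^\top/n$. Multiplying the equation by $\Psi\Gamma'$ proves the claim, with $v$ the average of the blocks of $\Psi^{-1}u$. ∎

### A.4 Neighborhood averages and bootstrap

The goal of this section is the following estimate.

**Lemma A.8.** *Fix $z$ with $|z|\le z_0$. With probability at least $1-n^{-90}$, the matrix $I-\Gamma V$ is invertible and $X^\psi=(I-\Gamma V)^{-1}(\psi\otimes I_k)$ satisfies $\max_a|X^\psi_a-\bar g_a|\lesssim\rho\xi$.*

We solve the equation for several right-hand sides at once. For a matrix $F$ with $n$ block rows $F_a$, define
$$X^F=(I-\Gamma V)^{-1}F,\qquad M_a(F)=\Big(\frac1{d_a}\sum_{b\sim a}|F_b|^2\Big)^{1/2}.$$
We let $F$ range over the $n+2$ matrices
$$\psi\otimes I_k,\qquad\nu^{-1}PD^{1/2}\otimes I_k,\qquad d_b\,\Gamma e_b\otimes I_k\quad(b\in[n]),$$
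and call the solutions $X^\psi$, $X^P$ and $X^b$. By Lemma A.6, each $F$ has $\max_a|F_a|\lesssim1$. Let $R=(I-\Gamma V)^{-1}\Gamma$. Its $b$th block column is $X^b/d_b$.

Let $\Phi(W)$ be the maximum of the $O(n^2)$ *control functions*
$$\xi^{-1}\sigma\|D^{-1/2}WD^{-1/2}\|,\qquad\xi^{-1}M_a(X^F-F),\qquad\log(1+|X^P_a|).$$
Set $\Phi=\infty$ if $I-\Gamma V$ is singular. Let $K$ be a large constant, and put $\Omega=\{\Phi<K\}$. We choose $c$ after $K$, so that $e^K\xi$ is as small as we wish. *Hidden constants do not depend on $K$ until the end of the proof of Lemma A.8.*

On $\Omega$ we have $M_a(X^F)\lesssim1$. This gives the crude bounds $|X^F|\lesssim n$ and $\|R\|\lesssim n^2$. Since $(I-\Gamma V)^{-1}=I+RV$, no singular point is a limit of points of $\Omega$. Thus $\Omega$ is open, and $\min(\Phi,K)$ is jointly continuous in $(W,\sigma,z)$.

**Lemma A.9.** *On $\Omega$ the following hold, with derivatives taken in the independent Gaussian coordinates of $W$.*

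*(a) Each control function is locally $C_0/\sqrt\ell$-Lipschitz, where $C_0$ does not depend on $K$.*

*(b) $\sum_j|\partial_jX^F_a|^2\lesssim\varepsilon^2$.*

*(c) $X^\psi_a-\bar g_a$ is locally $O(e^K\rho\xi/\sqrt\ell)$-Lipschitz.*

*Proof.* The identity $\Gamma(I-VS)=(I-\Gamma V)S+P$ gives
$$RD^{1/2}=(SD^{1/2}+\nu X^P)\,\Xi,\qquad\Xi=(I-D^{-1/2}VSD^{1/2})^{-1}. \tag{A.5}$$
By (A.2) and (A.4), $|\Theta_a|/d_a\lesssim1/\ell$. So on $\Omega$ the matrix $\Xi$ exists, with $\|\Xi-I\|\lesssim K\xi$ and $\|\Xi\|\le2$.

Let $\dot W$ be a unit direction, so that $|\dot W|^2\le2$. For any $Z$, Cauchy–Schwarz in each block row gives
$$|D^{-1/2}\dot WZ|\le\sqrt2\,\max_aM_a(Z). \tag{A.6}$$
The derivative of $X=X^F$ in this direction is
$$\dot X=\sigma R\dot WX=\sigma(RD^{1/2})(D^{-1/2}\dot WX).$$
Restrict (A.5) first to the rows indexed by the neighbors of $a$, and then to row $a$. With (A.6) we get
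$$M_a(\dot X)\lesssim\sigma\Big(\frac1{\sqrt{\lambda d_a}}+\nu M_a(X^P)\Big)\lesssim\sigma\nu,\qquad|\dot X_a|\lesssim\varepsilon+\sigma\nu|X^P_a| .$$
Also $\sigma\|D^{-1/2}\dot WD^{-1/2}\|\lesssim\sigma/\lambda\le\sigma\nu$. Since $\sigma\nu\le\varepsilon\xi$ and $\varepsilon\lesssim\ell^{-1/2}$, part (a) follows.

For (b), sum over the coordinates and use (A.5):
$$\sum_j|\partial_jX_a|^2\lesssim\sigma^2\sum_b|R_{ab}|^2d_bM_b(X)^2\lesssim\sigma^2(\lambda^{-1/2}+\nu e^K)^2\lesssim\varepsilon^2 .$$

For (c), the derivative of $X^\psi-\bar g$ is
$$\sigma(R-D^{-1})\dot WX^\psi+\sigma D^{-1}\dot W(X^\psi-J).$$
By (A.5), each block row of $(R-D^{-1})D^{1/2}$ has norm $O(e^K\xi/\sqrt\lambda)$. Moreover $M_a(X^\psi-J)\lesssim K\xi$. By (A.6), each block of the derivative is $O(e^K\varepsilon\xi)$. ∎

It follows that $\min(\Phi,K)$ is globally $C_0/\sqrt\ell$-Lipschitz. Define the cutoff $\chi=\min(1,2(K-\Phi)_+/K)$, and read products with $\chi$ as zero outside $\Omega$. Put
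$$\|Z\|_\chi=(\mathbb E\,\chi|Z|^2)^{1/2},\qquad\alpha=\max_{a,b}\|X^b_a-\mathbf 1_{a=b}I\|_\chi .$$

**Lemma A.10.** *Suppose that $\Pr[\Phi\ge K/2]\le n^{-100}$ and $\alpha\le2\sqrt\xi$. Then $\alpha\lesssim\xi$, and $\|X^F_a-F_a\|_\chi\lesssim\rho\xi$ for every $F$ and $a$.*

*Proof.* Write $X=X^F$ and $x_a=\|X_a\|_\chi$. On $\Omega$ we have $|X-F|=|RVF|\lesssim\rho n^5(1+\|W\|)$ and $\sigma|X|\lesssim\rho n^2$. Both $\nabla\chi$ and $\chi-\chi^2$ are bounded, and they vanish outside an event of probability $n^{-100}$. So the errors caused by the cutoff in the next two displays are $O(\rho n^{-10})$, which is $O(\varepsilon)$.

Apply the variance bound of Lemma A.1 to each coordinate of $\chi(X_i-F_i)$. Lemma A.9(b) and the identity $X-F=\Gamma VX$ give
$$\|X_i-F_i\|_\chi\lesssim\varepsilon+\sum_a|\Gamma_{ia}|\,\big|\mathbb E\,\chi(VX)_a\big| .$$
Next, integrate by parts in the entries of $W_{ab}$, using $\dot X=\sigma R\dot WX$. This yields
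$$\mathbb E\,\chi(\sigma WX)_a=\sigma^2\sum_{b\sim a}\mathbb E\,\chi\Big(\operatorname{tr}(R_{bb})X_a+(2-\beta)R_{ba}^\top X_b\Big)+O(\rho n^{-10}). \tag{A.7}$$

By definition, $\|R_{bb}-I/d_b\|_\chi\le\alpha/d_b$, and $\|R_{ba}\|_\chi\le\alpha/d_a$ for $b\ne a$. So the leading term of (A.7) is $s\omega_a\,\mathbb E\chi X_a$. This cancels against $\Theta_a\,\mathbb E\chi X_a$ up to the error in (A.4). Using Cauchy–Schwarz and $\sigma^2\lesssim\rho/t$, we obtain
$$\|X_i-F_i\|_\chi\lesssim\varepsilon+\frac{\rho(\alpha+\xi)}{t}\sum_a|\Gamma_{ia}|\Big((1+\omega_a)x_a+\frac1{d_a}\sum_{b\sim a}x_b\Big). \tag{A.8}$$

First take $X=X^j$, for which $x_a\le\alpha+\sqrt k\,\mathbf 1_{a=j}$. By Lemma A.6, the $\alpha$ part contributes $O(t\alpha)$ to the sum. The indicator contributes at most a constant times
$$|\Gamma_{ij}|(1+\omega_j)+\sum_a\frac{|\Gamma_{ia}|}{d_a}\lesssim\frac1\lambda=\frac t\ell .$$
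Since $|F_i-\mathbf 1_{i=j}I|\lesssim\xi^2$, we conclude that
$$\alpha\lesssim\xi^2+\varepsilon+(\alpha+\xi)(\alpha+1/\ell)\lesssim\xi .$$

Now take any $F$, and let $\eta=\max_i\|X_i-F_i\|_\chi$, which is finite. Then (A.8) gives $\eta\lesssim\varepsilon+\rho\xi(1+\eta)$. As $\xi$ is small, $\eta\lesssim\rho\xi$. ∎

*Proof of Lemma A.8.* Consider the hypothesis
$$\mathbb E\min(\Phi,K)\le K/3\qquad\text{and}\qquad\alpha\le2\sqrt\xi. \tag{A.9}$$
We show that it implies the same bounds with $K/4$ and $\sqrt\xi$.

For $K\ge90C_0$, Lemma A.1 gives $\Pr[\Phi\ge K/2]\le n^{-100}$, so Lemma A.10 applies. Thus $\alpha\le\sqrt\xi$. By Lemmas A.4 and A.10, every control function $\varphi$ satisfies $\mathbb E\chi\varphi\le C_2$, where $C_2\ge1$ does not depend on $K$.

More generally, let $\varphi\ge0$ be any function that is locally $C_0/\sqrt\ell$-Lipschitz on $\Omega$ and has $\mathbb E\chi\varphi\le C_2$. Extend $\min(\varphi,K-\Phi)$ by zero outside $\Omega$. The extension is globally $C_0/\sqrt\ell$-Lipschitz and has mean at most $C_2+1$. Set $C_3=C_2+1+15C_0$ and fix $K=8C_3$. If $\Phi<K/2$ and $\varphi>C_3$, then the extension also exceeds $C_3$. Hence Lemma A.1 gives
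$$\Pr[\Phi\ge K/2\ \text{ or }\ \varphi>C_3]\le2n^{-100}. \tag{A.10}$$
A union bound over the control functions now gives $\mathbb E\min(\Phi,K)\le K/4$.

To establish (A.9), replace $(\sigma,z)$ by $(\theta\sigma,\theta z)$ for $\theta\in[0,1]$, keeping $\xi$ fixed. Our standing assumptions hold for every $\theta$. Both quantities in (A.9) are continuous in $\theta$ by bounded convergence. At $\theta=0$ we have $V=0$, so $\Phi\le C_2$ after enlarging $C_2$ if necessary, and $\alpha\lesssim\xi^2$. Since (A.9) implies strictly stronger bounds, it holds on all of $[0,1]$.

Finally, take $\theta=1$ and $\varphi=|X^\psi_a-\bar g_a|/(C_4\rho\xi)$. By Lemma A.10,
$$\mathbb E\,\chi|X^\psi_a-\bar g_a|\lesssim\rho\xi+\varepsilon^2+\varepsilon\lesssim\rho\xi.$$
Together with Lemma A.9(c), this shows that (A.10) applies to $\varphi$ for a large constant $C_4=C_4(K)$. A union bound over $a$ completes the proof. ∎

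### A.5 Proofs of main results

#### A.5.1 Comparison with the oracle (Proof of Theorem 1)

Apply Lemma A.8 on an evenly spaced grid of $n^{10}$ points in $[-z_0,z_0]$. The spacing is $O(\rho n^{-9})$. On the event in (A.10), at a grid point $z'$ we have $\|R(z')\|\lesssim n^2$ and $|X^\psi(z')|\lesssim n$. Also
$$I-\Gamma V(z)=(I-\Gamma V(z'))\,(I-(z-z')R(z')).$$
So with probability $1-n^{-80}$, the conclusion of Lemma A.8 holds for all $|z|\le z_0$ simultaneously.

By Lemmas A.5 and A.7, the $j$th column of $U$ is $X^\psi(z_j)v_j$ for some $|z_j|\le z_0$ and $v_j\in\mathbb F^k$. Let $Z$ be the matrix with columns $v_j$. Then
$$\max_a|U_a-\bar g_aZ|\lesssim\rho\xi\,\|Z\| .$$
By Lemma A.1, with high probability,
$$\max_a|\bar g_a-I|\lesssim\rho,\qquad\frac1n\sum_a|\bar g_a-I|^2\lesssim\varepsilon^2. \tag{A.11}$$
Hence $\|U-JZ\|/\sqrt n\lesssim\rho\xi\|Z\|$. All singular values of $U/\sqrt n$ equal $1$, so those of $Z$ are $1+O(\rho\xi)$. Taking $Q$ to be the polar factor of $Z$ proves both inequalities. ∎

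**Lowering the noise.** Suppose edge $ab$ has noise level $\sigma_{ab}\le\sigma$. Then Theorem 1 holds with $\xi$ replaced by $\xi+\rho$. Indeed, all our norm, variance and Lipschitz estimates use only upper bounds on the variances. Their exact values enter in two places.

- In Lemma A.5, the inequality $2|L^+_{ab}|\le L^+_{aa}+L^+_{bb}$ gives $\mathbb E|E_1v|^2\lesssim\sigma^2$. So $E_1^*E_1=sI+O(\sigma^2)$.
- In (A.7), the leading coefficient changes by at most $s\omega_a$.

Since $\sigma^2\le\rho(\xi+\rho)/t$, both changes are absorbed by the existing error terms. When $\rho\to0$, the upper bound of Theorem 2(a) then follows exactly as below.

#### A.5.2 Sharp error and recovery threshold (Proof of Theorem 2)

Both lower bounds come from one lemma.

**Lemma A.11.** *Let $\lambda=\omega(\log n)$ and fix $\gamma>0$. Let $h\in\mathbb U$ satisfy $0<r:=|h-I|/2\le r_*-\gamma\rho$, and draw $g$ uniformly from $\{I,h\}^n$. Then any list of $O(1)$ candidates computed from $Y$ contains $g$ with probability $o(1)$.*

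*Proof.* Condition on $g$. Switching the label of $a$ moves the mean of each incident measurement by $2r$. So the switched configuration is at least as likely as $g$ exactly on an event $\mathcal E_a=\{\zeta_a\ge x_a\}$, where $\zeta_a$ is a standard Gaussian and $x_a=r\sqrt{\beta d_a}/\sigma$.

Since $r_*^2\ge r^2+\gamma^2\rho^2$ and $d_a\ge\lambda/2$, we have $\sum_ae^{-x_a^2/2}\ge n^{\gamma^2/4}$. Discard the vertices with $x_a^2>2\ell$, which contribute at most $1$ to this sum. Each remaining vertex has $\Pr[\mathcal E_a]\gtrsim e^{-x_a^2/2}/\sqrt\ell$. Thus $\sum_a\Pr[\mathcal E_a]\to\infty$.

Distinct vertices share at most one edge, so the correlation of $\zeta_a$ and $\zeta_b$ is at most $2/\lambda$ in absolute value. On $[-4\sqrt\ell,4\sqrt\ell]^2$, their joint density is $e^{O(\ell/\lambda)}$ times the product of the marginals. The complement of this square has probability $O(n^{-8})$. Therefore
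$$\Pr[\mathcal E_a\cap\mathcal E_b]\le(1+o(1))\Pr[\mathcal E_a]\Pr[\mathcal E_b].$$

By Chebyshev's inequality, the number of events $\mathcal E_a$ that occur tends to infinity in probability. Hence the posterior mass of the true $g$ tends to zero in probability. For any fixed $\eta>0$, a list of size $m$ therefore contains $g$ with probability at most $m\eta+o(1)$. ∎

*Upper bounds.* Let $\tau\to\infty$ so slowly that $\xi\to0$. The matrix $\bar g_a-g_a$ has $\beta k^2$ independent real coordinates, each of variance $\sigma^2/(\beta d_a)$. For fixed $\gamma'>0$, Lemma A.1 gives
$$\sum_a\Pr\Big[|\bar g_a-g_a|\ge\frac{k\sigma}{\sqrt{d_a}}+r_*+\gamma'\rho\Big]\le n^{-\gamma'^2/4}.$$
Combine this with Theorem 1 and (A.11). With probability $1-o(1)$, we have $U_a=(g_a+E_a)Q$, where
$$\max_a|E_a|\le r_*+o(\rho),\qquad\frac1n\sum_a|E_a|^2=o(1).$$
Note that $r_*\le2\rho$ by (A.2).

For (a), the polar factor of $I+E$ is $I+(E-E^*)/2+O(|E|^2)$. Since $\rho\to0$, the error is at most $r_*+o(\rho)$.

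For (b), every $|E_a|\le\Delta/2-\gamma/2$. Hence $\operatorname{dist}(U_bU_a^*,\mathcal G)=|E_a|+O(|E_b|)$. Averaging the square over $b$ shows that the chosen vertex $a$ has $|E_a|=o(1)$. Then $|U_bU_a^*-g_bg_a^*|\le|E_b|+o(1)<\Delta/2$ for all $b$, so $\hat g_b=g_bg_a^*$.

*Lower bounds.* For (b), choose $h\in\mathcal G$ with $|h-I|=\Delta$. Exact recovery would produce a list of $|\mathcal G|$ candidates containing $g$. Since $\rho=O(1)$, Lemma A.11 shows that this has probability $o(1)$.

For (a), we may assume $r_*\ge\gamma\rho$. Let $r=r_*-\gamma\rho/2$. Since $\mathbb U$ has positive dimension and $r\to0$, some $h\in\mathbb U$ has $|h-I|=2r$. Draw $g$ uniformly from $\{I,h\}^n$.

Suppose that $\max_a|\hat g_a-g_aQ|\le r_*-\gamma\rho$. Then $|Q-\hat g_1|\le6\rho$. The elements of $\mathbb U$ within $6\rho$ of $\hat g_1$ have a $(\gamma\rho/4)$-net of bounded size. For each net point $Q'$, label $a$ according to whether $\hat g_a$ is closer to $Q'$ or to $hQ'$. The net point closest to $Q$ recovers $g$. By Lemma A.11, this has probability $o(1)$. ∎

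### A.6 Inconsistency of the adjacency and normalized methods (Proof of Theorem 3)

Assume that all signs are $+1$, and let $d=\log^2n$. Constants may depend on $\sigma$, and all estimates hold with probability $1-o(1)$. The random graph has degrees $(1+o(1))d$ and algebraic connectivity at least $d/2$. By Lemmas A.1 and A.2, the restrictions of $W$ and $Y$ to its edges have norms $O(\sqrt d)$ and $O(d)$.

In both parts, the adversary joins vertex $1$ to every other vertex. Let $y$ be the first column of $Y$. Its entries $y_a$ with $a\ne1$ are independent $N(1,\sigma^2)$ variables.

*Part (a).* We have $Y=e_1y^\top+ye_1^\top+Y'$, where $\|Y'\|=O(d)$ and $|y|=\Theta(\sqrt n)$. By the Davis–Kahan theorem, the top unit eigenvector is, up to sign, within $O(d/\sqrt n)$ of $(e_1+y/|y|)/\sqrt2$. So it agrees in sign with $y$ on all but $o(n)$ vertices. A fraction $q+o(1)<1/2$ of the entries of $y$ are negative.

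*Part (b).* Greedily choose an independent set $I_0$ of $\lfloor\sqrt n\rfloor$ vertices avoiding vertex $1$. Choose a set $T$ of size $\lfloor n^{0.9}\rfloor$, disjoint from $I_0\cup\{1\}$, that contains every neighbor of $I_0$ other than vertex $1$. The adversary makes $T$ a clique. Let $T'=[n]\setminus(T\cup\{1\})$.

Let $m$ be the top eigenvalue of $D^{-1}Y$. We first show that
$$1+\frac{\sigma^2}{9d}\le m\le1+O(d^{-1/2}). \tag{A.12}$$
The upper bound follows from Lemma A.4.

For the lower bound, let $x_0$ be the indicator of $[n]\setminus T$, and let $f$ be $\sigma Wx_0$ with its entries outside $T'$ set to zero. Only $O(d|T|)=o(n)$ edges leave $T$, so $x_0^\top Lx_0=o(n)$. Gaussian concentration gives $x_0^\top Wx_0=o(n)$ and $|f|^2=(1+o(1))\sigma^2dn$. For $x=x_0+f/(8d)$ we obtain
$$x^\top Lx\le\frac{|f|^2}{8d}+o(n),\qquad\sigma x^\top Wx=\frac{|f|^2}{4d}+o(n),\qquad x^\top Dx=(1+o(1))dn .$$
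Since $m\ge1-x^\top Hx/x^\top Dx$, this proves (A.12).

Let $Yu=mDu$ with $u^\top Du=dn$. Choose the sign so that the average entry $\bar u$ is nonnegative. Then $|u|^2\le2n$ and $u_1^2\le2d$.

We next show that $u$ nearly vanishes on the clique. By (A.12) and $\|W_{TT}\|=O(\sqrt{|T|})$, the matrix
$$mD_{TT}-Y_{TT}=(m-1)D_{TT}+L_{TT}-\sigma W_{TT}$$
has smallest eigenvalue $\Omega(|T|/d)$. It maps $u_T$ to $Y_{TT'}u_{T'}+y_Tu_1$, which has norm $O(d\sqrt n)$. Therefore $|u_T|=O(d^2n^{-0.4})$.

Since $u^\top Hu\le0$, Lemma A.4 gives $u^\top Lu\le\sigma u^\top Wu=O(n\sqrt d)$. So $|u-\bar u\mathbf 1|^2=O(n/\sqrt d)$. The equation at vertex $1$ is $m(n-1)u_1=\langle y,u\rangle$, which now gives $u_1=\bar u+o(1)$. The vertices in $T\cup\{1\}$ contribute only $O(n)$ to $u^\top Du$, so $\bar u=1+o(1)$. In particular, all but $o(n)$ entries of $u$ are positive.

Finally, every $a\in I_0$ has all its neighbors in $T\cup\{1\}$. Uniformly over these vertices,
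$$m\,d_au_a=y_au_1+O(d\,|u_T|)=(1+o(1))\,y_a+o(1).$$
Hence at least $(q-o(1))\sqrt n$ of them receive the wrong sign. ∎
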